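# Structure of Relaxed Monotone Mappings in $\mathbb R^n$ and Existence for Generalized Mixed Equilibrium Problems

Claude

*Autonomous unpublished manuscript*

**Abstract :** The function $\alpha$ in the definition of a relaxed $\alpha$-monotone mapping is only required to be positively homogeneous of degree $p>1$. We determine what this allows on an open convex subset of $\mathbb R^n$. Every such mapping is, in exactly one way, the sum of a locally bounded, almost everywhere continuous mapping and an explicit mapping built from $\binom{n+1}{3}$ derivations of the real field. We apply this to the generalized mixed equilibrium problem with a relaxed $\eta$-$\alpha$ monotone mapping on a finite-dimensional compact convex set $K$, under the usual monotonicity, convexity and hemicontinuity assumptions. A solution exists whenever $\alpha$ is Lebesgue measurable on the span of $K-K$. If only homogeneity is asked of $\alpha$, and the dual space separates the points of $K$, then all such problems are solvable if and only if $p>2$ or $\dim K\le1$. For $p\le 2$, the solvability of all such problems on the unit disc is independent of ZF with dependent choice, provided that ZF is consistent.

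**Keywords :** Relaxed monotone mapping; generalized mixed equilibrium problem; derivation; local boundedness; KKM theorem.

**2020 Mathematics Subject Classification :** 47H05; 47J20; 39B62.

## 1 Introduction

Let $K$ be a nonempty compact convex set in a real Hausdorff topological vector space $E$, and let $E^*$ be the dual of $E$. Given $F:K\times K\to\mathbb R$, the equilibrium problem [1] asks for $x\in K$ with
$$F(x,y)\ge0\quad\text{for all }y\in K.\tag{1.1}$$
Junlouchai and Plubtieng [2] studied the generalized mixed equilibrium problem, which is (1.1) with
$$F(x,y)=g(x,y)+h(x,y)+\langle Tx,\eta(y,x)\rangle+\langle Ax,y-x\rangle.\tag{1.2}$$
Here $A:K\to E^*$ is monotone, and $T:K\to E^*$ is relaxed $\eta$-$\alpha$ monotone in the sense of Fang and Huang [3]. This means that
$$\langle Tx-Ty,\eta(x,y)\rangle\ge\alpha(x-y)\quad\text{for all }x,y\in K,\tag{1.3}$$
where $\alpha:E\to\mathbb R$ is positively homogeneous of some degree $p>1$.

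The definition asks nothing else of $\alpha$, but the existence theorems do. Fang and Huang [3] and Wang, Marino and Wang [4] take $\alpha$ weakly lower semicontinuous. In [2], semicontinuity is dropped, and the only further condition on $\alpha$ is
$$\alpha(z)+\alpha(-z)\ge0\quad\text{for all }z\in K-K.\tag{1.4}$$
This raises two questions. What does a relaxed monotone mapping look like when $\alpha$ is merely homogeneous? Is any further condition on $\alpha$ needed for existence?

For monotone mappings on open subsets of $\mathbb R^n$, the first question has a classical answer. They are locally bounded [5], continuous outside countably many Lipschitz hypersurfaces [6], and continuous everywhere if hemicontinuous [7]. Local boundedness survives an error term $-\sigma(y)\|x-y\|$ in which $\sigma$ is an arbitrary nonnegative function of the *point* [8, 9]. In (1.3) the error is an arbitrary function of the *direction*, and the answer is different. If $D$ is a nonzero derivation of the field $\mathbb R$, then
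$$x\mapsto(Dx_2,-Dx_1)\ \text{ on }\mathbb R^2,\qquad x\mapsto(Dx_1,Dx_2,Dx_3)\times x\ \text{ on }\mathbb R^3\tag{1.5}$$
satisfy (1.3) on bounded sets, with $\eta(x,y)=x-y$ and $p=2$. They are $\eta$-hemicontinuous, yet unbounded on every ball.

In this paper, we answer both questions in finite dimensions. In Section 3 we take $\eta(x,y)=x-y$ and prove that, up to a locally bounded mapping, sums of the two types in (1.5) are the only examples on open convex sets (Theorem 3.4). The locally bounded part has the continuity properties of a monotone mapping listed above (Theorem 3.6). In Section 4 we allow a general skew kernel $\eta$ satisfying the usual convexity condition. With the decomposition and the KKM theorem we solve (1.1) for every measurable $\alpha$, and for every $\alpha$ if $p>2$ (Theorem 4.2). We then show that existence can fail for each $p\le2$ in each dimension at least two (Theorems 4.3 and 4.5). These counterexamples use the axiom of choice, and dependent choice would not suffice (Corollary 4.7).

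The closest earlier results known to us belong to the theory of functional equations. Ng [10] proved that a Wright-convex function is the sum of a convex function and an additive one. Kurepa [11] and Gleason [12] used the expression $z_1Dz_2-z_2Dz_1$ to obtain homogeneous solutions of the parallelogram law that are not quadratic forms. This expression is the function $\alpha$ of the first mapping in (1.5). We know of no earlier appearance of derivations in generalized monotonicity.

## 2 Preliminaries

We write $e_1,\dots,e_n$ for the standard basis of $\mathbb R^n$, and $S_i$ for the coordinates of a mapping $S$ into $\mathbb R^n$. Throughout, $p>1$ and $\alpha$ is a real-valued function with $\alpha(tz)=t^p\alpha(z)$ for $t>0$.

**Definition 2.1.** [3] *Let $K\subset E$ be convex and $\eta:K\times K\to E$. A mapping $T:K\to E^*$ is relaxed $\eta$-$\alpha$ monotone of degree $p$ if (1.3) holds. It is $\eta$-hemicontinuous if*
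$$\lim_{t\downarrow0}\langle T(x+t(y-x)),\eta(x,y)\rangle=\langle Tx,\eta(x,y)\rangle\quad\text{for all }x,y\in K.$$
*When $\eta(x,y)=x-y$, a mapping satisfying (1.3) is called relaxed $\alpha$-monotone.*

**Lemma 2.2.** [13] *Let $B\subset E$ be nonempty, and let $G(y)\subset E$ be compact for each $y\in B$. Suppose that $G$ is a KKM mapping, that is, $\operatorname{conv}Y\subset\bigcup_{y\in Y}G(y)$ for every finite $Y\subset B$. Then the sets $G(y)$ have a common point.*

Let $\Bbbk$ be a subfield of a field $\mathbb F$ of characteristic zero. A *derivation* $D:\Bbbk\to\mathbb F$ is an additive map with $D(st)=sD(t)+tD(s)$. Unless fields are named, we mean $\Bbbk=\mathbb F=\mathbb R$. These derivations form a real vector space and vanish at all algebraic numbers.

**Lemma 2.3.** [14, Chapter VIII, §5] *Let $\Bbbk\subset\Bbbk'\subset\mathbb F$ be fields of characteristic zero and $D:\Bbbk\to\mathbb F$ a derivation. If $\Bbbk'$ is algebraic over $\Bbbk$, then $D$ extends uniquely to a derivation $\Bbbk'\to\mathbb F$. If $\Bbbk'=\Bbbk(\theta)$ with $\theta$ transcendental over $\Bbbk$, then for each $s\in\mathbb F$ there is exactly one extension with $D\theta=s$.*

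We call $G\subset\mathbb R^n$ *large* if it is Lebesgue measurable with positive measure, or is nonmeager with the Baire property. For such $G$, put
$$G_j=\{x\in G:\ \{t:x+te_j\in G\}\text{ is large in }\mathbb R\}.$$
By the theorems of Fubini and Kuratowski–Ulam, $G\setminus G_j$ is null or meager, respectively. Hence $G_j$ lies in no affine hyperplane.

**Lemma 2.4.** [15, Chapter 9] *An additive function on $\mathbb R$ that is bounded below on a large set is linear. In particular, if $D$ is a derivation, $c\in\mathbb R$, and $D(t)+ct$ is bounded below on a large set, then $D=0$.*

We also need a local form of Hyers' theorem, which goes back to Skof [16].

**Lemma 2.5.** *Let $a:[-2\delta,2\delta]\to\mathbb R$ satisfy $|a(s+t)-a(s)-a(t)|\le C$ for $|s|,|t|\le\delta$. Then there is an additive $L:\mathbb R\to\mathbb R$ with $|a-L|\le5C$ on $[-\delta,\delta]$.*

*Proof.* Put $\tilde a(m\delta+r)=ma(\delta)+a(r)$ for $m\in\mathbb Z$ and $0\le r<\delta$. Then $|\tilde a(s+t)-\tilde a(s)-\tilde a(t)|\le2C$ for all real $s,t$. By Hyers' theorem [17], $L(t)=\lim_k2^{-k}\tilde a(2^kt)$ is additive and $|\tilde a-L|\le2C$. It remains to use $|a(0)|\le C$ and $|a(t)+a(-t)|\le2C$ for $|t|\le\delta$. □

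## 3 Decomposition theorem

In this section, $\Omega\subset\mathbb R^n$ is nonempty, open and convex, and $\eta(x,y)=x-y$. A relaxed $\alpha$-monotone mapping $S:\Omega\to\mathbb R^n$ satisfies
$$\langle S(x+tv)-Sx,v\rangle\ge t^{p-1}\alpha(v)\quad\text{whenever }t\ge0\text{ and }x,\,x+tv\in\Omega.\tag{3.1}$$
Cutting a segment into $N$ equal parts gives $\langle S(x+v)-Sx,v\rangle\ge N^{2-p}\alpha(v)$. This familiar argument shows that $S$ is monotone if $p>2$.

**Definition 3.1.** *Let $D_{ij}$ and $D_{ijk}$, $1\le i,j,k\le n$, be derivations that change sign when two indices are interchanged. For $x,v\in\mathbb R^n$, put*
$$D^x_{ij}=D_{ij}+\sum_kx_kD_{ijk},\qquad(\Lambda x)_i=\sum_jD^x_{ij}(x_j),\qquad q_x(v)=\sum_{i,j}v_iD^x_{ij}(v_j).$$
*We call $\Lambda:\mathbb R^n\to\mathbb R^n$ a derivation mapping.*

Thus $\Lambda$ is given by $\binom n2+\binom n3=\binom{n+1}3$ arbitrary derivations.

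**Lemma 3.2.** *Let $\Lambda$ be a derivation mapping. For all $x,v\in\mathbb R^n$ and $t\in\mathbb R$,*
$$\langle\Lambda(x+tv)-\Lambda x,v\rangle=t\,q_x(v),\qquad q_x(tv)=t^2q_x(v),\tag{3.2}$$
$$(\Lambda(x+te_j)-\Lambda x)_i=D^x_{ij}(t)+t\sum_lD_{ilj}(x_l).\tag{3.3}$$
*Moreover, $\Lambda$ is $\eta$-hemicontinuous. For each bounded set $B$ and each $p\in(1,2]$, it is relaxed $\alpha$-monotone on $B$ for some $\alpha$ of degree $p$.*

*Proof.* Since $\sum_{i,k}v_iv_kD_{ijk}=0$, we have $\sum_iv_iD_{ij}^{x+tv}=\sum_iv_iD_{ij}^x$. Therefore
$$\langle\Lambda(x+tv),v\rangle=\sum_{i,j}v_i\bigl[D^x_{ij}(x_j)+tD^x_{ij}(v_j)+v_jD^x_{ij}(t)\bigr].$$
The terms $v_iv_jD^x_{ij}(t)$ cancel in pairs. This proves the first identity in (3.2), and with it $\eta$-hemicontinuity. The same cancellation gives the second identity. Formula (3.3) follows by expanding and using $D_{ijj}=0$.

Finally, $q_x(z)$ is affine in $x$. For $d>\operatorname{diam}B$ we may therefore take
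$$\alpha(z)=-(d/\|z\|)^{2-p}\sup_{x\in B}|q_x(z)|\quad(z\neq0),\qquad\alpha(0)=0.\qquad\square$$

The next lemma turns the one-sided estimate (3.1) into a two-sided one. Its proof adds up inequalities along a finite configuration, as one does with stresses in tensegrity frameworks [18].

**Lemma 3.3.** *Let $S:\Omega\to\mathbb R^n$ be relaxed $\alpha$-monotone. Then, for every compact convex $Q\subset\Omega$ and every $v\in\mathbb R^n$,*
$$\sup\bigl\{|\langle S(x+tv)-Sx,v\rangle|:\ x,\,x+tv\in Q\bigr\}<\infty.\tag{3.4}$$

*Proof.* After scaling $v\ne0$ and making an orthogonal change of variables, we may assume that $v=e_1$. It suffices to prove (3.4) for some box around each $x^0\in\Omega$. Indeed, by compactness, every segment in $Q$ can then be cut into a bounded number of pieces, each lying in one of finitely many such boxes.

Choose a small $\delta>0$, put $\rho=3n\delta$, and translate the coordinates so that
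$$x^0=(0,3\delta,6\delta,\dots,3(n-1)\delta),\qquad[-\rho,\rho]^n\subset\Omega.$$
For $u\in(0,\rho]^n$ define $R(u)=\sum_\sigma\sigma S(\sigma u)$, where $\sigma$ runs over the diagonal matrices with diagonal entries $\pm1$. Then
$$R_i(u)=\sum_{\sigma:\ \sigma_{ii}=1}\bigl[S_i(\sigma u)-S_i(\sigma u-2u_ie_i)\bigr].\tag{3.5}$$
By (3.1), each bracket is bounded below independently of $u$. Put $f_k=e_1+\dots+e_k$. Applying (3.1) also to the finitely many directions $\sigma f_k$, we obtain $C\ge0$ such that
$$R_i(u)\ge-C,\qquad\langle R(u+tf_k)-R(u),f_k\rangle\ge-C\tag{3.6}$$
whenever $t\ge0$ and $u,\,u+tf_k\in(0,\rho]^n$.

Let $s_1=\delta$, let $|s_k-x^0_k|\le\delta$ for $2\le k\le n$, and let $s_{n+1}=\rho$. Then $s_1<\dots<s_{n+1}$. Put
$$u^k=(s_k,\dots,s_k,s_{k+1},\dots,s_n)\quad(1\le k\le n),\qquad u^{n+1}=(\rho,\dots,\rho),$$
so that $u^{k+1}-u^k=(s_{k+1}-s_k)f_k$. For $k<n$, (3.6) gives
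$$\langle R(u^k),f_k\rangle\le\langle R(u^{k+1}),f_k\rangle+C\le\langle R(u^{k+1}),f_{k+1}\rangle+2C,$$
and the first inequality also holds for $k=n$. Hence
$$R_1(u^1)\le\langle R(u^{n+1}),f_n\rangle+2nC.$$
The right side does not depend on $s_2,\dots,s_n$. Since all brackets in (3.5) are bounded below, each bracket of $R_1(u^1)$ is bounded above. For $\sigma=I$, this says that
$$S_1(\delta,s_2,\dots,s_n)-S_1(-\delta,s_2,\dots,s_n)$$
is bounded above uniformly in $s_2,\dots,s_n$.

Now let $-\delta\le a\le b\le\delta$. The increments of $S_1(\cdot,s_2,\dots,s_n)$ over $[-\delta,a]$, $[a,b]$ and $[b,\delta]$ are uniformly bounded below by (3.1), and their sum is uniformly bounded above. So each of them is uniformly bounded. This is (3.4) on $x^0+[-\delta,\delta]^n$. □

**Theorem 3.4.** *Let $\Omega\subset\mathbb R^n$ be nonempty, open and convex. Let $S:\Omega\to\mathbb R^n$ be relaxed $\alpha$-monotone, where $\alpha:\mathbb R^n\to\mathbb R$ is any positively homogeneous function of degree $p>1$. Then there is exactly one derivation mapping $\Lambda$ such that $S-\Lambda$ is locally bounded on $\Omega$. The derivations $D_{ij}$ and $D_{ijk}$ are uniquely determined by $S$.*

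*Proof.* The only property of $S$ that we use is (3.4). Fix $x^0\in\Omega$, write $Q_r=x^0+[-r,r]^n$, and choose $\delta>0$ with $Q_{6\delta}\subset\Omega$. Put
$$a_{ij}(x,t)=S_i(x+te_j)-S_i(x).$$
In the estimates below, $|s|,|t|\le\delta$. The symbol $O(1)$ denotes a quantity bounded independently of $x,s,t$. A subscript indicates a parameter on which the bound may depend.

**Step 1.** We attach a matrix of derivations to each point. Let $x\in Q_{3\delta}$, $|\lambda|\le1$ and $i\ne j$. By (3.4) for $e_i$ and $e_j$,
$$S_i(x+te_i+\lambda te_j)=S_i(x+\lambda te_j)+O(1),\qquad S_j(x+te_i+\lambda te_j)=S_j(x+te_i)+O(1).$$
Thus (3.4) for $e_i+\lambda e_j$ gives $a_{ij}(x,\lambda t)+\lambda a_{ji}(x,t)=O_\lambda(1)$. This also holds for $i=j$, since $a_{ii}=O(1)$. Taking first $\lambda=1$ and then a general $\lambda$, we get
$$a_{ij}(x,t)=-a_{ji}(x,t)+O(1),\tag{3.7}$$
$$a_{ij}(x,\lambda t)=\lambda a_{ij}(x,t)+O_\lambda(1).\tag{3.8}$$

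For $x\in Q_{2\delta}$, (3.4) for $e_j$ gives $a_{ji}(x+se_j,t)=a_{ji}(x,t)+O(1)$. Using (3.7) twice, we obtain
$$a_{ij}(x,s+t)-a_{ij}(x,s)=a_{ij}(x+se_j,t)=a_{ij}(x,t)+O(1).$$
By Lemma 2.5 there is an additive $L=L^x_{ij}$ with $a_{ij}(x,t)=L(t)+O(1)$.

For $|\lambda|\le1$, the additive function $t\mapsto L(\lambda t)-\lambda L(t)$ is bounded on $[-\delta,\delta]$ by (3.8). It therefore equals $t(L(\lambda)-\lambda L(1))$. So $d(t)=L(t)-tL(1)$ satisfies $d(\lambda t)=\lambda d(t)+td(\lambda)$ for $|\lambda|\le1$ and all real $t$. By additivity this holds for all $\lambda$, and $d$ is a derivation. We have shown that
$$a_{ij}(x,t)=d^x_{ij}(t)+t\,\theta_{ij}(x)+O(1)\qquad(x\in Q_{2\delta})\tag{3.9}$$
with derivations $d^x_{ij}$ and real numbers $\theta_{ij}(x)$.

By Lemma 2.4, $d^x_{ij}$ is the only derivation that differs from $a_{ij}(x,\cdot)$ by a function bounded near $0$. Hence it does not depend on $x^0$ or $\delta$, and it is defined for every $x\in\Omega$. By (3.7), $d^x_{ij}=-d^x_{ji}$.

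**Step 2.** We determine how $d^x_{ij}$ depends on $x$. For $x\in Q_\delta$, a second difference of $S_i$ can be written in two ways:
$$b_{ijk}(x;t,s):=a_{ij}(x+se_k,t)-a_{ij}(x,t)=a_{ik}(x+te_j,s)-a_{ik}(x,s).\tag{3.10}$$
The last expression and (3.8) give
$$b_{ijk}(x;t,s)=\frac s\delta\,b_{ijk}(x;t,\delta)+O_s(1).$$
Fix $x$ and $s$, and insert (3.9) into the middle expression of (3.10). A derivation that is bounded on $[-\delta,\delta]$ vanishes, so
$$d_{ij}^{x+se_k}-d_{ij}^x=\frac s\delta\bigl(d_{ij}^{x+\delta e_k}-d_{ij}^x\bigr).$$
Fix $\tau\in\mathbb R$ and put $w_{ij}(x)=d^x_{ij}(\tau)$. On $Q_\delta$ this function is affine in each variable separately, so it is a polynomial there.

For $v\in\mathbb R^n$ and $x,\,x+sv\in Q_\delta$, (3.4) shows that $\sum_iv_i[a_{ij}(x+sv,t)-a_{ij}(x,t)]$ is bounded in $t$. Therefore $\sum_iv_iw_{ij}$ is constant in the direction $v$, that is, $\sum_{i,k}v_iv_k\partial_kw_{ij}=0$. Thus $\partial_kw_{ij}$ is skew in $(i,k)$. It is also skew in $(i,j)$, so it is alternating in all three indices.

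For fixed $j$, the array $c_{ikl}=\partial_l\partial_kw_{ij}$ is skew in $(i,k)$ and symmetric in $(k,l)$. As in the classical description of infinitesimal rigid motions, it vanishes, because
$$c_{ikl}=-c_{kil}=-c_{kli}=c_{lki}=c_{lik}=-c_{ilk}=-c_{ikl}.\tag{3.11}$$
So $w_{ij}$ is locally affine, and hence affine on the connected set $\Omega$. Letting $\tau$ vary, we obtain
$$d^x_{ij}=D_{ij}+\sum_kx_kD_{ijk}\qquad(x\in\Omega)$$
with alternating coefficients. These coefficients are real linear combinations of the $d^x_{ij}$ at $n+1$ affinely independent points, so they are derivations. Let $\Lambda$ be the corresponding derivation mapping.

**Step 3.** We show that $S-\Lambda$ is bounded on $Q_\delta$. By (3.2), $S-\Lambda$ satisfies (3.4), so Step 1 applies to it. By (3.3), all its derivations $d^x_{ij}$ vanish. Let $a_{ij}$ and $b_{ijk}$ now refer to $S-\Lambda$. Then (3.9) yields the uniform estimate
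$$a_{ij}(x,t)=\frac t\delta\,a_{ij}(x,\delta)+O(1)\qquad(x\in Q_{2\delta}).\tag{3.12}$$

For $x\in Q_\delta$, the array $b_{ijk}(x;\delta,\delta)$ is symmetric in $(j,k)$. By (3.7), it is skew in $(i,j)$ up to $O(1)$. The computation (3.11) shows that it is $O(1)$. Applying (3.12) to the last expression in (3.10), we get
$$a_{ij}(x+se_k,\delta)-a_{ij}(x,\delta)=b_{ijk}(x;\delta,s)=\frac s\delta\,b_{ijk}(x;\delta,\delta)+O(1)=O(1).$$
Every point of $Q_\delta$ is reached from $x^0$, within $Q_\delta$, by $n$ coordinate steps of length at most $\delta$. Hence $a_{ij}(x,\delta)=O(1)$ on $Q_\delta$. By (3.12), $a_{ij}(x,t)=O(1)$ there as well. The same $n$ steps now show that $S-\Lambda$ is bounded on $Q_\delta$.

**Step 4.** We prove uniqueness. If a derivation mapping is locally bounded on $\Omega$, then (3.3) and Lemma 2.4 give $D^x_{ij}=0$ for all $x\in\Omega$. So all $D_{ij}$ and $D_{ijk}$ vanish. Apply this to the difference of two decompositions. □

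We turn to the locally bounded part. For $m\in\mathbb N$, let $V_m$ be the interior of the closure of $\{v:\alpha(v)\ge-m\}$. By Baire's theorem, $\bigcup_mV_m$ is dense in $\mathbb R^n$. The function $\alpha$ need not be bounded below on $V_m$, but we have the following substitute.

**Lemma 3.5.** *Let $S:\Omega\to\mathbb R^n$ be locally bounded and relaxed $\alpha$-monotone. If $v\in V_m$, $t>0$ and $x,\,x+tv\in\Omega$, then*
$$\langle S(x+tv)-Sx,v\rangle\ge-(n+1)m\,t^{p-1}.$$

*Proof.* Let $\|S\|\le M$ on a neighbourhood of the segment $[x,x+tv]$. For small $\varepsilon>0$, write $v$ as a convex combination $\sum_{i=0}^n\mu_iv^i$ with $\|v^i-v\|<\varepsilon$ and $\alpha(v^i)\ge-m$. Such points are obtained by perturbing the vertices of a small simplex centred at $v$.

Put $z^0=x$ and $z^{i+1}=z^i+t\mu_iv^i$. These points lie within $t\varepsilon$ of the segment, and $z^{n+1}=x+tv$. By (3.1),
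$$\langle Sz^{i+1}-Sz^i,v\rangle\ge\langle Sz^{i+1}-Sz^i,v^i\rangle-2M\varepsilon\ge-mt^{p-1}-2M\varepsilon.$$
Sum over $i$ and let $\varepsilon\to0$. □

The next proof adapts the arguments for monotone mappings in [6, 7].

**Theorem 3.6.** *Let $S$ and $\Lambda$ be as in Theorem 3.4, and put $\widetilde S=S-\Lambda$. Then:*

*(1) $\widetilde S$ is continuous outside a countable union of Lipschitz hypersurfaces, and hence almost everywhere;*

*(2) if $S$ is $\eta$-hemicontinuous, then $\widetilde S$ is continuous on $\Omega$.*

*Proof.* If $p>2$, then $S$ is monotone, so we may replace $\alpha$ by $0$ and $p$ by $2$. Thus we may assume that $p\le2$. Both assertions are local, so we may also assume that $\Omega$ is a ball on which $\|\widetilde S\|\le M$. By Lemma 3.2 applied to $-\Lambda$, the mapping $\widetilde S$ is relaxed $\tilde\alpha$-monotone for some $\tilde\alpha$ of degree $p$. Define the sets $V_m$ from $\tilde\alpha$.

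Let $\Gamma(x)$ be the set of all limits of sequences $\widetilde Sx^k$ with $x^k\to x$. It contains $\widetilde Sx$, and it is a singleton exactly when $\widetilde S$ is continuous at $x$. Since $V_m$ is open, Lemma 3.5 gives
$$\langle w'-w,v\rangle\ge-(n+1)m\,t^{p-1}\quad\text{for }v\in V_m,\ t>0,\ w\in\Gamma(x),\ w'\in\Gamma(x+tv).\tag{3.13}$$

(1) At a point of discontinuity $x$, there are $m$, a nonzero rational vector $v\in V_m$, rationals $a<b$ and $w^\pm\in\Gamma(x)$ with
$$\langle w^-,v\rangle<a<b<\langle w^+,v\rangle.$$
Let $Z$ be the set of points admitting a given choice of $(m,v,a,b)$. If $x,\,x+tv'\in Z$ with $t>0$ and $v'\in V_m$, then (3.13) gives
$$a-b+2M\|v'-v\|\ge-(n+1)m\,t^{p-1}.$$
This is impossible when $t$ and $\|v'-v\|$ are small. So the differences of nearby points of $Z$ avoid a fixed open cone around $v$. Hence every subset of $Z$ of small diameter lies in a Lipschitz graph over $v^\perp$. There are only countably many sets $Z$.

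(2) By Lemma 3.2, $\widetilde S$ is $\eta$-hemicontinuous. Take $w'=\widetilde S(x+tv)$ in (3.13) and let $t\downarrow0$. Then $\langle\widetilde Sx-w,v\rangle\ge0$ for a dense set of vectors $v$, so $w=\widetilde Sx$. □

**Corollary 3.7.** *Let $S$ and $\Lambda$ be as in Theorem 3.4. Then:*

*(1) $\Lambda=0$ if and only if $S$ is Lebesgue measurable, and if and only if $S$ is bounded on a large set;*

*(2) $\Lambda=0$ if $\alpha$ is bounded below on a large set, if $\alpha(z)+\alpha(-z)\ge0$ for all $z$, or if $p>2$.*

*Proof.* (1) If $\Lambda=0$, then $S$ is measurable by Theorem 3.6. A measurable mapping is bounded on a large set. Now let $S$ be bounded on a large set $G$, which we may take relatively compact in $\Omega$. Then $\Lambda$ is bounded on $G$. By (3.3) and Lemma 2.4, $D^x_{ij}=0$ for $x\in G_j$. Since $D^x_{ij}$ is affine in $x$ and $G_j$ lies in no hyperplane, $\Lambda=0$.

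(2) Fix $y\in\Omega$. By (3.2) and the local boundedness of $S-\Lambda$, there are $\varepsilon,C>0$ with
$$\alpha(z)\le\langle S(y+z)-Sy,z\rangle\le q_y(z)+C\qquad(\|z\|\le\varepsilon).\tag{3.14}$$
Suppose that $\alpha$ is bounded below on a large set $G$. By homogeneity we may take $G$ inside the ball $\|z\|\le\varepsilon$. Then $q_y$ is bounded below on $G$. We have
$$q_y(z+te_j)=q_y(z)+t\sum_lD^y_{jl}(z_l)+\sum_iz_iD^y_{ij}(t).$$
So Lemma 2.4 gives $\sum_iz_iD^y_{ij}=0$ for $z\in G_j$. As $G_j$ spans $\mathbb R^n$, all $D^y_{ij}$ vanish. Since $y$ is arbitrary, $\Lambda=0$.

The other two cases reduce to this one. In the second case we may replace $\alpha$ by $\max\{\alpha(z),\alpha(-z)\}\ge0$, and in the third by $0$. □

We can also say exactly which functions $\alpha$ force local boundedness.

**Corollary 3.8.** *Let $\alpha:\mathbb R^n\to\mathbb R$ have degree $p\in(1,2]$, and suppose that $\alpha\le0$ if $p<2$. The following are equivalent:*

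*(i) some relaxed $\alpha$-monotone mapping on an open convex subset of $\mathbb R^n$ is not locally bounded;*

*(ii) for some nonzero skew-symmetric matrix $(D_{ij})$ of derivations, $\alpha(v)-\sum_{i,j}v_iD_{ij}(v_j)$ is bounded above on the unit sphere.*

*Proof.* Under (i), choose $y$ with $(D^y_{ij})\ne0$. Taking $z=\varepsilon v$ in (3.14) gives (ii) for the matrix $(\varepsilon^{2-p}D^y_{ij})$.

Conversely, let $C$ be the bound in (ii), and form $\Lambda$ from $(D_{ij})$ with all $D_{ijk}=0$. Put $S=\Lambda+CI$ on an open ball of diameter $1$. If $x-y=tv$ with $\|v\|=1$ and $0<t\le1$, then
$$\langle Sx-Sy,x-y\rangle\ge t^2\alpha(v)\ge t^p\alpha(v).$$
By the uniqueness in Theorem 3.4, $S$ is not locally bounded. □

## 4 Existence

We return to problem (1.1), with $F$ given by (1.2) and $K\subset E$ nonempty, compact and convex. We call the data *admissible of degree $p$* if the following assumptions hold, where $f$ stands for each of $g$ and $h$:

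(A1) $f(x,x)=0$ and $f(x,y)+f(y,x)\le0$ for all $x,y\in K$;

(A2) $f(x,\cdot)$ is convex and lower semicontinuous for each $x\in K$;

(A3) $\limsup_{t\downarrow0}f(x+t(z-x),y)\le f(x,y)$ for all $x,y,z\in K$;

(B1) $\eta:K\times K\to E$ satisfies $\eta(x,y)=-\eta(y,x)$;

(B2) $\langle Tv,\eta(\cdot,u)\rangle$ is convex and lower semicontinuous for all $u,v\in K$;

(B3) $T$ is $\eta$-hemicontinuous and relaxed $\eta$-$\alpha$ monotone of degree $p$;

(C1) $A$ is monotone, and weak\* continuous on each segment of $K$.

The assumptions on $g$ and $h$ are those of [2, Section 4]. Neither (1.4) nor any semicontinuity of $\alpha$ is assumed.

**Lemma 4.1.** *For admissible data, $F(x,x)=0$ and $F(x,\cdot)$ is convex and lower semicontinuous. Moreover, for $x,y\in K$ and $x_t=x+t(y-x)$,*
$$F(x,y)+F(y,x)\le-\alpha(y-x),\tag{4.1}$$
$$\limsup_{t\downarrow0}\frac{-F(x_t,x)}t\le F(x,y).\tag{4.2}$$

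*Proof.* Only (4.2) is not immediate from the assumptions. For $f=g,h$ we have
$$0=f(x_t,x_t)\le(1-t)f(x_t,x)+tf(x_t,y).$$
By (B1) and (B2),
$$-\langle Tx_t,\eta(x,x_t)\rangle=\langle Tx_t,\eta(x_t,x)\rangle\le t\langle Tx_t,\eta(y,x)\rangle.$$
Therefore
$$\frac{-F(x_t,x)}t\le\frac{g(x_t,y)+h(x_t,y)}{1-t}+\langle Tx_t,\eta(y,x)\rangle+\langle Ax_t,y-x\rangle.$$
Now use (A3), (B3) and (C1). □

If $\dim K=n<\infty$, we identify the affine hull of $K$ with $\mathbb R^n$. We restrict $\alpha$ to the span of $K-K$ and so regard it as a function on $\mathbb R^n$.

**Theorem 4.2.** *Let $K\subset E$ be a nonempty compact convex set of finite dimension $n$, and let the data be admissible of degree $p>1$. Then (1.1) has a solution in each of the following cases:*

*(1) $n\le1$, or $p>2$, or (1.4) holds;*

*(2) $\alpha$ is bounded below on a large subset of $\mathbb R^n$, as happens if $\alpha$ is Lebesgue measurable or has the Baire property on $\mathbb R^n$;*

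*(3) $x\mapsto\langle Tx,\eta(y,x)\rangle$ is Lebesgue measurable for each $y\in K$.*

*Proof.* The case $n=0$ is trivial. Let $n\geq1$, and let $\Omega$ be the interior of $K$ in $\mathbb R^n$. For $x\in\Omega$, let $Sx$ be the subgradient of least norm of $F(x,\cdot)$ at $x$. Thus
$$\langle Sx,y-x\rangle\le F(x,y)\quad\text{for all }y\in K.\tag{4.3}$$
By (4.1), $S$ is relaxed $\alpha$-monotone. Let $\Lambda$ be the derivation mapping given by Theorem 3.4.

**Step 1.** We show that $\Lambda=0$. For $n=1$ there is no nonzero derivation mapping. The rest of case (1), and case (2), follow from Corollary 3.7(2).

In case (3), choose a simplex with vertices $y_0,\dots,y_n\in K$ and a closed ball $B$ in its interior. There is $\varepsilon>0$ such that, for $x\in B$,
$$\varepsilon\|Sx\|\le\max_i\langle Sx,y_i-x\rangle\le\max_iF(x,y_i).$$
By the monotonicity of $g$, $h$ and $A$,
$$F(x,y_i)\le\langle Tx,\eta(y_i,x)\rangle-g(y_i,x)-h(y_i,x)+\langle Ay_i,y_i-x\rangle.$$
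The right side is a real-valued measurable function of $x$. So $S$ is bounded on a set of positive measure, and Corollary 3.7(1) applies.

**Step 2.** We find a candidate solution. From now on we use only admissibility and the local boundedness of $S$. For $y\in\Omega$, let $G(y)\subset K$ be the closure of
$$\{u\in\Omega:\langle Su,y-u\rangle\ge0\}.$$
If $u=\sum t_iy_i$ is a convex combination of points of $\Omega$, then $\sum t_i\langle Su,y_i-u\rangle=0$, so $u$ belongs to some $G(y_i)$. By Lemma 2.2 there is $x\in\bigcap_{y\in\Omega}G(y)$.

**Step 3.** We show that $x$ solves (1.1). First let $y\in\Omega$ be such that $v=y-x$ belongs to some $V_m$. For $0<s\le1$ we have $x_s=x+sv\in\Omega$. Since $x\in G(x_s)$, there are $u^k\in\Omega$ with $u^k\to x$ and $\langle Su^k,x_s-u^k\rangle\ge0$. The vectors $v^k=(x_s-u^k)/s$ converge to $v$, so they eventually lie in $V_m$. Lemma 3.5 gives $\langle Sx_s,v^k\rangle\ge-(n+1)ms^{p-1}$, and hence
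$$\langle Sx_s,v\rangle\ge-(n+1)ms^{p-1}.$$

For $0<s<t\le1$, it follows from (4.3) and (4.1) that
$$-(t-s)(n+1)ms^{p-1}\le F(x_s,x_t)\le-F(x_t,x_s)-(t-s)^p\alpha(v).$$
Let $s\downarrow0$. Since $F(x_t,\cdot)$ is lower semicontinuous, $-F(x_t,x)\ge t^p\alpha(v)$. Dividing by $t$ and using (4.2), we obtain $F(x,y)\ge0$.

Such points $y$ are dense in $\Omega$, where the convex function $F(x,\cdot)$ is continuous. So $F(x,\cdot)\ge0$ on $\Omega$. Finally, for $y\in K$, $y_0\in\Omega$ and $0<t<1$,
$$0\le F(x,(1-t)y+ty_0)\le(1-t)F(x,y)+tF(x,y_0).$$
Letting $t\downarrow0$ gives $F(x,y)\ge0$. □

Finite dimension cannot be dropped from case (2), even for a norm-continuous $\alpha$. Consider the well-known mapping $f(x)=(1-\|x\|,x_1,x_2,\dots)$ of the weakly compact unit ball of $\ell^2$ into itself. It has no fixed point, so the variational inequality for $T=I-f$ has no solution. Yet $T$ is relaxed $\alpha$-monotone with $\alpha(z)=-\|z\|^2$.

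We now show that derivations can destroy existence. For $u\in\mathbb R^2$, write $Du=(Du_1,Du_2)$ and $Ju=(u_2,-u_1)$. The derivation mappings of the plane are the mappings $u\mapsto JDu$. The first counterexample is a variational inequality. Its proof uses the averaging argument from Liouville's theory of integration in finite terms [19].

**Theorem 4.3.** *Let $K$ be the closed unit disc in $\mathbb R^2$ and $\eta(x,y)=x-y$. There is an $\eta$-hemicontinuous $T:K\to\mathbb R^2$ which, for each $p\in(1,2]$, is relaxed $\alpha$-monotone for some $\alpha$ of degree $p$, and for which no $x\in K$ satisfies*
$$\langle Tx,y-x\rangle\ge0\quad\text{for all }y\in K.$$

*Proof.* Choose a transcendence basis of $\mathbb R$ over $\mathbb Q$ containing $\pi$, and let $\Bbbk$ be the field generated by its other elements. By Lemma 2.3, differentiation with respect to $\pi$ on $\Bbbk(\pi)$ extends uniquely to a derivation $D$ of $\mathbb R$, and further to $\mathbb C$. Put
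$$Tx=J(Dx+x-c),\qquad c=(1/\pi,0).$$
Since $J$ is skew, Lemma 3.2 gives the required hemicontinuity and relaxed monotonicity. Suppose that $x$ is a solution.

If $\|x\|=1$, then $Tx$ is parallel to $x$, so $\langle Tx,Jx\rangle=0$. But
$$\langle Tx,Jx\rangle=\langle Dx+x-c,x\rangle=\tfrac12D(1)+1-x_1/\pi>0.$$

If $\|x\|<1$, then $Tx=0$, so $Dx_1+x_1=1/\pi$. Let $N\subset\mathbb C$ be a finite Galois extension of $\Bbbk(\pi)$ containing $x_1$. By the uniqueness in Lemma 2.3, $D$ maps $N$ into itself and commutes with the Galois group. Averaging over this group, we get a rational function $r\in\Bbbk(X)$ with
$$r'(X)+r(X)=1/X.$$
If $r$ has no pole at $0$, then the left side has none. If $r$ has a pole at $0$, then the left side has a pole there of order at least two. Both are impossible. □

To treat every $K$, we adapt the derivation to the problem.

**Lemma 4.4.** *Let $U\subset\mathbb R^2$, and let $W:U\to\mathbb R^2$ be nonzero at every point whose coordinates are both algebraic. Then there is a derivation $D$ with $Du\ne W(u)$ for all $u\in U$.*

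*Proof.* Let $\mathfrak c$ be the first ordinal of cardinality continuum, and let $(\theta_\xi)_{\xi<\mathfrak c}$ be a transcendence basis of $\mathbb R$ over $\mathbb Q$. Let $\Bbbk_\xi$ be the field of real numbers algebraic over $\mathbb Q(\theta_\zeta:\zeta<\xi)$. Then $|\Bbbk_\xi|<\mathfrak c$ for $\xi<\mathfrak c$. We construct compatible derivations $D:\Bbbk_\xi\to\mathbb R$ such that $Du\ne W(u)$ on $U\cap\Bbbk_\xi^2$. On $\Bbbk_0$ take $D=0$, and at limit ordinals take unions.

Suppose that $D$ is defined on $\Bbbk_\xi$. By Lemma 2.3, its extensions to $\Bbbk_{\xi+1}$ are the maps $D_0+s\partial$ with $s\in\mathbb R$. Here $D_0$ is the extension with $D_0\theta_\xi=0$, and $\partial$ is the derivation that vanishes on $\Bbbk_\xi$ and has $\partial\theta_\xi=1$.

If $a\in\Bbbk_{\xi+1}\setminus\Bbbk_\xi$, then $\theta_\xi$ is algebraic over $\Bbbk_\xi(a)$, and so $\partial a\ne0$. Hence, for each $u\in U\cap(\Bbbk_{\xi+1}^2\setminus\Bbbk_\xi^2)$, at most one $s$ satisfies $D_0u+s\,\partial u=W(u)$. Fewer than $\mathfrak c$ values of $s$ are excluded in this way, and we choose any other value. □

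**Theorem 4.5.** *Let $K\subset E$ be a compact convex set of dimension at least two, possibly infinite, whose points are separated by $E^*$. For every $p\in(1,2]$ there are admissible data of degree $p$ for which (1.1) has no solution. One can take $\eta(x,y)=x-y$, $h=0$, $A=0$ and $g$ continuous.*

*Proof.* The dual $E^*$ separates the points of $\bigcup_{\lambda>0}\lambda(K-K)$, which is the span of $K-K$. So there is a continuous linear $P:E\to\mathbb R^2$ such that $K'=P(K)$ has nonempty interior $U$.

**Step 1.** We construct a continuous convex function on $K'$ that is smooth in $U$ and has infinite slope at the boundary. For a unit vector $\omega$, put $\ell(\omega,u)=\max_{w\in K'}\langle\omega,w-u\rangle$. For $u\in U$, put
$$\psi(u)=\Bigl(\int_{\|\omega\|=1}\frac{d\omega}{\ell(\omega,u)}\Bigr)^{-1}.$$
This function is positive and smooth. By the Cauchy–Schwarz inequality, it is the minimum of the affine functions $u\mapsto\int f(\omega)^2\ell(\omega,u)\,d\omega$ over all continuous $f$ with $\int f=1$. So it is concave.

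If $u\in\partial K'$, then $\ell(\cdot,u)$ is nonnegative, Lipschitz and has a zero, so $\int d\omega/\ell(\omega,u)=\infty$. By Fatou's lemma, $\psi$ extends continuously to $K'$ with value $0$ on $\partial K'$. Thus $\varphi=-\sqrt\psi$ is continuous and convex on $K'$ and smooth in $U$. For $u\in\partial K'$, $u^0\in U$ and $0<t<1$, the concavity of $\psi$ gives
$$\varphi(u+t(u^0-u))-\varphi(u)\le-\sqrt{t\,\psi(u^0)}.\tag{4.4}$$

**Step 2.** We define the data. Choose $b\in\mathbb R^2$ different from the countably many vectors $\nabla\varphi(u)$ for which $u\in U$ has algebraic coordinates. By Lemma 4.4 with $W=J^{-1}(b-\nabla\varphi)$, there is a derivation $D$ such that
$$\nabla\varphi(u)+JDu-b\ne0\quad\text{for all }u\in U.\tag{4.5}$$
Put $\eta(x,y)=x-y$, $h=0$, $A=0$ and
$$g(x,y)=\varphi(Py)-\varphi(Px),\qquad\langle Tx,z\rangle=\langle JD(Px)-b,Pz\rangle.$$
These data are admissible of degree $p$ with $\alpha=\alpha'\circ P$, where $\alpha'$ is given by Lemma 3.2 for the mapping $JD$ on $K'$.

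**Step 3.** Suppose that $x$ solves (1.1), and put $u=Px$. Then
$$\varphi(w)-\varphi(u)+\langle JDu-b,w-u\rangle\ge0\quad\text{for all }w\in K'.$$
If $u\in U$, this contradicts (4.5). If $u\in\partial K'$, take $w=u+t(u^0-u)$. By (4.4), the left side is at most $-\sqrt{t\psi(u^0)}+O(t)$, which is negative for small $t$. □

**Corollary 4.6.** *Let $K\subset E$ be a nonempty finite-dimensional compact convex set whose points are separated by $E^*$, and let $p>1$. Problem (1.1) has a solution for all admissible data of degree $p$ if and only if $p>2$ or $\dim K\le1$.*

*Proof.* Combine Theorem 4.2(1) with Theorem 4.5. □

Let ZF + DC denote Zermelo–Fraenkel set theory with the axiom of dependent choice.

**Corollary 4.7.** *Assume that ZF is consistent. Let $K$ be the closed unit disc in $E=\mathbb R^2$, and let $1<p\le2$. The statement "problem (1.1) has a solution for all admissible data of degree $p$" can be neither proved nor refuted in ZF + DC.*

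*Proof.* By Theorem 4.3, the statement is false in ZFC.

Shelah [20] proved that, if ZF is consistent, then so is ZF + DC together with the assertion that every set of reals has the Baire property. In that theory every derivation $D$ vanishes by Lemma 2.4, since one of the sets $\{t:D(t)\ge-m\}$ is large. The proofs of Theorem 3.4, Lemma 3.5, and Steps 2 and 3 of Theorem 4.2 use at most dependent choice. In particular, the additive functions of Lemma 2.5 and the subgradients $Sx$ are defined explicitly, and Lemma 2.2 is needed only in $\mathbb R^n$. So in that theory $\Lambda$ is always zero, and (1.1) is solvable for all admissible data on every nonempty finite-dimensional compact convex set. □

## References

[1] E. Blum, W. Oettli, From optimization and variational inequalities to equilibrium problems, Math. Stud. 63 (1994) 123–145.

[2] P. Junlouchai, S. Plubtieng, Existence and algorithm for generalized mixed equilibrium problem with a relaxed monotone mapping, Thai J. Math. 13 (2015) 545–560.

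[3] Y.P. Fang, N.J. Huang, Variational-like inequalities with generalized monotone mappings in Banach spaces, J. Optim. Theory Appl. 118 (2003) 327–338.

[4] S. Wang, G. Marino, F. Wang, Strong convergence theorems for a generalized equilibrium problem with a relaxed monotone mapping and a countable family of nonexpansive mappings in a Hilbert space, Fixed Point Theory Appl. 2010, Article ID 230304.

[5] R.T. Rockafellar, Local boundedness of nonlinear, monotone operators, Michigan Math. J. 16 (1969) 397–407.

[6] L. Zajíček, On the points of multiplicity of monotone operators, Comment. Math. Univ. Carolin. 19 (1978) 179–189.

[7] T. Kato, Demicontinuity, hemicontinuity and monotonicity, Bull. Amer. Math. Soc. 70 (1964) 548–550.

[8] A.N. Iusem, G. Kassay, W. Sosa, An existence result for equilibrium problems with some surjectivity consequences, J. Convex Anal. 16 (2009) 807–826.

[9] M.H. Alizadeh, N. Hadjisavvas, M. Roohi, Local boundedness properties for generalized monotone operators, J. Convex Anal. 19 (2012) 49–61.

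[10] C.T. Ng, Functions generating Schur-convex sums, in: General Inequalities 5, Birkhäuser, Basel, 1987, 433–438.

[11] S. Kurepa, The Cauchy functional equation and scalar product in vector spaces, Glasnik Mat.-Fiz. Astronom. 19 (1964) 23–36.

[12] A.M. Gleason, The definition of a quadratic form, Amer. Math. Monthly 73 (1966) 1049–1056.

[13] K. Fan, A generalization of Tychonoff's fixed point theorem, Math. Ann. 142 (1961) 305–310.

[14] S. Lang, Algebra, revised 3rd ed., Springer, New York, 2002.

[15] M. Kuczma, An Introduction to the Theory of Functional Equations and Inequalities, 2nd ed., Birkhäuser, Basel, 2009.

[16] F. Skof, Sull'approssimazione delle applicazioni localmente δ-additive, Atti Accad. Sci. Torino Cl. Sci. Fis. Mat. Natur. 117 (1983) 377–389.

[17] D.H. Hyers, On the stability of the linear functional equation, Proc. Nat. Acad. Sci. U.S.A. 27 (1941) 222–224.

[18] B. Roth, W. Whiteley, Tensegrity frameworks, Trans. Amer. Math. Soc. 265 (1981) 419–446.

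[19] M. Rosenlicht, Integration in finite terms, Amer. Math. Monthly 79 (1972) 963–972.

[20] S. Shelah, Can you take Solovay's inaccessible away?, Israel J. Math. 48 (1984) 1–47.
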